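# DIMENSION-FREE ACCURACY FOR TRUNCATED SVD APPROXIMATION VIA KRONECKER SUMMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a sum of $r$ Kronecker products of real $n\times n$ matrices. Garvey, Meng and Nagy approximate its truncated singular value decomposition by compressing $K$ onto part of a Kronecker product basis, without an a priori guarantee. We prove that bases with a guarantee always exist, with no assumption on the singular values. Using $O(r^2k)$ basis vectors, the rank-$k$ approximation has spectral error $O(r\sqrt{\log 2r})\,\sigma_{k+1}$. Using $O(r^2\log(2r)\,k/\epsilon)$ vectors, its Frobenius error is within $1+\epsilon$ of the best possible. With $O(r^5k)$ vectors from bases adapted to $K$ and $k$, the spectral factor improves to $O(\sqrt r)$. This order is optimal for any number of product vectors that is independent of $n$, and the count $r^2k$ is optimal for staircase index sets. For fixed $r$ and $\epsilon$, a deterministic algorithm in exact arithmetic attains the bounds, up to an arbitrarily small additive error, in $O(n^3+k^3)$ operations times logarithms of $n$ and of that error. The absolute constants are large.

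## 1. Introduction

This paper concerns the truncated singular value decomposition (TSVD) of matrices that arise in discrete ill-posed problems. In image restoration we observe $\mathbf d=K\mathbf x+\text{noise}$, where $\mathbf x$ holds an $n\times n$ image and $K$ has order $N=n^2$. Filtering methods recover $\mathbf x$ from the dominant singular triplets of $K$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, continued by zeros, and $K_k$ for the rank-$k$ TSVD. The smallest errors at rank $k$ are

$$\|K-K_k\|=\sigma_{k+1},\qquad \|K-K_k\|_F=\rho_k:=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

When $k$ is in the thousands, even storing $k$ vectors of length $N$ is expensive. Blurring matrices, however, are often close to short Kronecker sums

$$K=\sum_{i=1}^r A_i\otimes B_i,\qquad A_i,B_i\in\mathbb R^{n\times n}.\tag{1.1}$$

Garvey, Meng and Nagy [11] use this structure to avoid long vectors altogether. They take the singular vectors of the leading term $A_1\otimes B_1$, compress $K$ onto the most significant $m$ of them, and compute the SVD of the small matrix that results. The cost is $O(rn^3+rm^2+m^3)$. Their error bounds are a posteriori, and they report that the bounds for the solution are too loose to use. The method can in fact miss the optimal error by a factor $n-2$ when $r=2$ (Section 4).

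Behind this lies a structural question. For $r=1$, the $k$ dominant singular vectors are $k$ vectors of a Kronecker product basis. For $r>1$, is the dominant part of $K$ still carried by $O(k)$ vectors of some such basis, and can that basis be found at comparable cost?

We show that the answer to both questions is yes, with losses that depend only on $r$. The table lists the guarantees for the rank-$k$ approximation.

| Bases | Number $m$ of basis vectors | Error |
|---|---|---|
| depend on the $A_i$ and on the $B_i$ separately | $O(r^2k)$ | spectral, $O(r\sqrt{\log 2r})\,\sigma_{k+1}$ |
| the same bases | $O(r^2\log(2r)\,k/\epsilon)$, $0<\epsilon\le1$ | Frobenius, $(1+\epsilon)\rho_k$ |
| adapted to $K$ and $k$ | $O(r^5k)$ | spectral, $O(\sqrt r)\,\sigma_{k+1}$ |

These are Theorems 3.6 and 3.9. They need no spectral gap, decay rate, commutativity or dominant term. In exact arithmetic the bases are computed in $O(r^2n^3\log^2n\,\log(n/\eta))$ operations, at the price of an additive error proportional to a chosen parameter $\eta$. We also obtain an analogue for Kronecker sums of the rule $\sigma(A\otimes B)=\{\sigma_i(A)\sigma_j(B)\}$, and a Tikhonov preconditioner with bounded condition number.

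Section 2 sets up the approximation, and Section 3 constructs and analyzes it. Section 4 gives the lower bounds, and Section 5 discusses earlier work.

## 2. Kronecker Sum Decomposition

It is convenient to allow a coefficient matrix:

$$K=\sum_{i,j=1}^r c_{ij}\,A_i\otimes B_j.\tag{2.1}$$

We assume $n\ge2$ and put $\ell=\lfloor\log_2n\rfloor$ and $\gamma=3+\lceil2\log_2r\rceil$. The symbol $\preceq$ denotes the semidefinite order, and $e_i$ is a coordinate vector.

A *staircase* is a subset of $\{1,\dots,n\}^2$ that is closed under decreasing either index. Given orthogonal matrices $U_A,U_B,V_A,V_B$ and two staircases, let $P$ and $Q$ hold the corresponding columns of $U_A\otimes U_B$ and $V_A\otimes V_B$. Define

$$\widehat K=PP^TKQQ^T,\qquad \delta=\max\{\|K(I-QQ^T)\|,\ \|(I-PP^T)K\|\}.$$

The singular values $\widehat\sigma_j$ and the TSVD $\widehat K_k$ of $\widehat K$ come from the small matrix $P^TKQ$.

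**Lemma 2.1.** *We have $\|K-\widehat K\|\le\sqrt2\,\delta$ and $\sigma_j^2-2\delta^2\le\widehat\sigma_j^2\le\sigma_j^2$. Moreover,*

$$\|K-\widehat K_k\|\le\sigma_{k+1}+\sqrt2\,\delta,\qquad \|K-\widehat K_k\|_F^2\le\rho_k^2+2k\delta^2.$$

*Proof.* The two terms of $K-\widehat K=(I-PP^T)K+PP^TK(I-QQ^T)$ have orthogonal ranges, which gives the first bound. By Weyl's inequality, each projection lowers a squared singular value by an amount in $[0,\delta^2]$. The last two bounds follow from the triangle inequality and from $\|K-\widehat K_k\|_F^2=\|K\|_F^2-\sum_{j\le k}\widehat\sigma_j^2$. ∎

So it suffices to bound $\|K(I-QQ^T)\|$, and then to treat $K^T$ in the same way. We use three elementary inequalities. By Cauchy–Schwarz,

$$Z=\sum_{a,b}c_{ab}X_a\otimes Y_b\ \Longrightarrow\ Z^TZ\preceq\|C\|_F^2\Big(\sum_a X_a^TX_a\Big)\otimes\Big(\sum_b Y_b^TY_b\Big).\tag{2.2}$$

Factoring $Z$ into the block row $[X_a\otimes I]$ and the block column $[I\otimes Y_a]$ gives

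$$Z=\sum_aX_a\otimes Y_a\ \Longrightarrow\ ZZ^T\preceq\Big\|\sum_a Y_a^TY_a\Big\|\,\Big(\sum_a X_aX_a^T\Big)\otimes I,\tag{2.3}$$

and the same holds with the two factors exchanged. Finally, let $M\succeq0$ and $J=KMK^T$. Splitting the trace of $J$ between the first $k$ left singular vectors of $K$ and their complement gives

$$\operatorname{tr}J\le\sqrt k\,\|J\|_F+\min\{\sigma_{k+1}^2\operatorname{tr}M,\ \rho_k^2\|M\|\}.\tag{2.4}$$

**Padding.** Call a family $A_1,\dots,A_r$ of possibly tall matrices with $n$ columns *$\kappa$-regular* if, for some $\eta>0$ and all $x,v$,

$$\eta\|x\|\|v\|\le\Big\|\sum_i x_iA_iv\Big\|\le\kappa\eta\|x\|\|v\|.$$

Any family can be made regular. Scale so that $\|A_i\|,\|B_j\|\le1$, choose $0<\eta\le1$, and replace $A_i$ by

$$A_i^\eta=\begin{bmatrix}A_i\\ \eta\,e_i\otimes I\end{bmatrix}.$$

This family is regular with $\kappa=\sqrt{r+1}/\eta$. Pad the $B_j$ likewise. The resulting matrix $K^\eta$ consists of the rows of $K$ and an additional block of norm at most $\xi=3\eta\sum|c_{ij}|$. If the two families use different parameters, $\eta$ here is the larger one. Hence

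$$\|Kz\|\le\|K^\eta z\|,\qquad\sigma_j(K^\eta)\le\sigma_j+\xi,\qquad\rho_k(K^\eta)\le\rho_k+n\xi.\tag{2.5}$$

## 3. Method

A natural basis consists of the eigenvectors of $\sum A_i^TA_i$. This matrix depends on how the span of the $A_i$ is parametrized, and different parts of the spectrum call for different parametrizations. We therefore choose one for each dyadic scale.

For an invertible $L\in\mathbb R^{r\times r}$ and a matrix $W\succeq0$, write

$$\widetilde A_a=\sum_iL_{ai}A_i,\qquad S=\sum_a\widetilde A_a^T\widetilde A_a,\qquad G=\big[\operatorname{tr}(\widetilde A_aW\widetilde A_b^T)\big]_{a,b=1}^r.$$

The first lemma makes $S$ small outside fewer than $q$ dimensions. It also produces a weight $W$ of trace $O(q)$ that detects every combination of the $\widetilde A_a$.

**Lemma 3.1.** *Let the family be $\kappa$-regular, let $1\le q\le n$ be an integer, and put $\mu=q/(4r)$. There are $L$ and $W$ such that*

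1. *fewer than $q$ eigenvalues of $S$ exceed $1$;*
2. *$W\preceq I$, $\ W^{1/2}SW^{1/2}\preceq I$ and $\operatorname{tr}W\le3q/2$;*
3. *$G\succeq\mu I$ and $\operatorname{tr}G=q/2$.*

*They are found in $O(r\log n\,\log(2\kappa r))$ steps of the iteration in the proof.*

*Proof.* Scale the family so that $\eta=1$ in the definition of regularity. Then $\|L\|_F^2I\preceq S\preceq\kappa^2\|L\|_F^2I$. Put $\beta=2+\lceil\log_2n\rceil$ and

$$h(\lambda)=\frac{\log(1+\lambda^\beta)}\beta,\qquad g=h',\qquad\psi(\lambda)=\lambda g(\lambda)=\frac{\lambda^\beta}{1+\lambda^\beta}.$$

We decrease the potential

$$\Phi(L)=\operatorname{tr}h(S)-2\mu\log\det(LL^T).$$

The derivative of $\Phi(e^{u/2}L)$ in $u$ is $\operatorname{tr}\psi(e^uS)-q/2$. So among the positive multiples of $L$, the potential is least when $\operatorname{tr}\psi(S)=q/2$. Call such an $L$ *normalized*, and set $W=g(S)$.

For normalized $L$, property 1 holds because $\psi>1/2$ on $(1,\infty)$. Property 2 follows from $g\le1$, $\psi\le1$ and $g\le2\psi+2^{1-\beta}$, since $n2^{1-\beta}\le1/2$. Also $\operatorname{tr}G=\operatorname{tr}\psi(S)=q/2$. If $G\succeq\mu I$, we stop.

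Otherwise choose a unit vector $x$ with $x^TGx<\mu$. Replace $L$ by $(I+sxx^T)^{1/2}L$, where $s=1/(4\beta)$, and normalize again. Before normalization, this changes $S$ to $S+sZ$, where

$$Z=\Big(\sum_a x_a\widetilde A_a\Big)^T\Big(\sum_a x_a\widetilde A_a\Big),\qquad0\preceq Z\preceq S.$$

Let $S_u=S+uZ$ and $\phi(u)=\operatorname{tr}h(S_u)$ for $u\ge0$. Then $\phi'(u)=\operatorname{tr}(g(S_u)Z)$, so $\phi'(0)=x^TGx<\mu$. In an eigenbasis of $S_u$, the Daleckii–Krein formula [2, Chapter V] gives

$$\phi''(u)=\sum_{i,j}g[\lambda_i,\lambda_j]\,Z_{ij}^2,$$

where $g[\cdot,\cdot]$ is the divided difference. Since $g(\lambda)/\lambda^\beta$ is decreasing, Bernoulli's inequality gives

$$g[\lambda,\lambda']\le\beta g(\lambda)/\lambda\le\beta g(\lambda)/\lambda'\qquad(\lambda\ge\lambda'>0).$$

Also $Z\preceq S_u$ implies $ZS_u^{-1}Z\preceq Z$. Therefore

$$\phi''(u)\le2\beta\operatorname{tr}\big(g(S_u)ZS_u^{-1}Z\big)\le2\beta\phi'(u).$$

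It follows that $\phi(s)-\phi(0)\le2(\sqrt e-1)\mu s<1.3\mu s$. The second term of $\Phi$ falls by $2\mu\log(1+s)\ge1.8\mu s$. Thus each step lowers $\Phi$ by at least $\mu/(8\beta)$.

For normalized $L$, property 1 gives $\|L\|_F\le1$, so $\Phi\ge0$. Start by normalizing $L=I/(2\kappa\sqrt r)$, for which $\Phi\le q(1+\log(2\kappa\sqrt r))$. There are then at most $32\beta r(1+\log(2\kappa\sqrt r))$ steps. ∎

Next we apply the lemma at all scales, keeping the sum of the weights bounded. Put $\mu_l=2^l/(4r)$.

**Lemma 3.2.** *For a regular family there are $L_l$ and $W_l$, $0\le l\le\ell$, with associated matrices $S_l$ and $G_l$, such that*

1. *the span $\mathcal H_l$ of the eigenvectors of $S_l$ with eigenvalue greater than $2$ has dimension at most $2^{l+1}-2$;*
2. *$W_l^{1/2}S_lW_l^{1/2}\preceq I$, $\ \operatorname{tr}W_l\le6r\mu_l$ and $\sum_lW_l\preceq3I$;*
3. *$G_l\succeq\mu_lI$ and $\operatorname{tr}G_l=2^{l-1}$.*

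*Proof.* Let $R_0=I$. Apply Lemma 3.1 with $q=2^l$ to the family $A_iR_l^{1/2}$, obtaining $L_l$ and a weight $W$. Set

$$W_l=R_l^{1/2}WR_l^{1/2},\qquad R_{l+1}=R_l-W_l/3.$$

Then $\frac23R_l\preceq R_{l+1}\preceq R_l$, so all the families used are $\kappa\sqrt n$-regular, and $\sum W_l=3(I-R_{\ell+1})\preceq3I$. The rest of properties 2 and 3 carries over from Lemma 3.1, whose matrix $S$ is $R_l^{1/2}S_lR_l^{1/2}$.

Since $\operatorname{tr}(I-R_l)\le(2^l-1)/2$, at most $2^l-1$ eigenvalues of $R_l$ are below $1/2$. Consider vectors $v$ orthogonal to the corresponding eigenvectors, and such that $R_l^{-1/2}v$ is orthogonal to the eigenvectors of $S$ with eigenvalue greater than $1$. They form a subspace of codimension at most $2(2^l-1)$. On it,

$$v^TS_lv\le\|R_l^{-1/2}v\|^2\le2\|v\|^2.$$

This proves property 1. ∎

We now nest these subspaces, and enlarge them so that distant scales do not interact.

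**Lemma 3.3.** *Let $a$ be a positive integer. Let $\mathcal X_0=\{0\},\mathcal X_1,\dots,\mathcal X_\ell$ be subspaces of $\mathbb R^n$ with $\dim\mathcal X_l\le a2^l$. There is a chain $\{0\}=\mathcal E_0\subseteq\mathcal E_1\subseteq\cdots$ such that*

$$\dim\mathcal E_l=\min\{n,4a(2^l-1)\},\qquad\mathcal X_l\subseteq\mathcal E_l,\qquad A_i^TA_j\mathcal E_{l+1}\subseteq\mathcal E_{l+\gamma}\ \text{ for all } i,j.$$

*Proof.* Let $\mathcal E_l=\{0\}$ for $l\le0$ and $\mathcal E_l=\mathbb R^n$ for $l>\ell$. For the other $l$, take any subspace of the stated dimension that contains

$$\mathcal E_{l-1}+\mathcal X_l+\sum_{i,j}A_i^TA_j\mathcal E_{l+1-\gamma}.$$

Since $2^\gamma\ge8r^2$, this sum has dimension at most $4a(2^{l-1}-1)+a2^l+a2^l=4a(2^l-1)$. ∎

The algorithm for $Q$ is as follows. Primes denote the objects built from the $B_j$, and $\mathbf l=(l_1,l_2)$ ranges over $\{0,\dots,\ell\}^2$.

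1. Pad both families and apply Lemma 3.2 to each.
2. Apply Lemma 3.3 with $\mathcal X_l=\mathcal H_l$ and $a=2$. Let $\mathcal D_l$ be the orthogonal complement of $\mathcal E_l$ in $\mathcal E_{l+1}$, so that $\dim\mathcal D_l\le8\cdot2^l$. Form $V_A$ from orthonormal bases of $\mathcal D_0,\dots,\mathcal D_\ell$, in that order. Form $V_B$ likewise.
3. Compute
$$C_{\mathbf l}=L_{l_1}^{-T}\,C\,(L'_{l_2})^{-1},\qquad\tau_{\mathbf l}=\|C_{\mathbf l}\|_F.$$
Thus $C_{\mathbf l}$ is the coefficient matrix of $K$ with respect to the $\widetilde A_a$ of level $l_1$ and the $\widetilde B_b$ of level $l_2$.
4. For $t\ge0$, let $\Gamma(t)$ consist of all $\mathbf l$ such that $\tau_{\mathbf p}>t$ for every $\mathbf p\le\mathbf l$. Let $\Lambda(t)$ be the staircase that spans $\bigoplus_{\mathbf l\in\Gamma(t)}\mathcal D_{l_1}\otimes\mathcal D'_{l_2}$. Given a budget $m$, use the least $t$ with $|\Lambda(t)|\le m$.

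The same steps applied to $K^T$ give $P$. Steps 1 and 2 do not depend on $C$, $m$ or $k$.

### 3.1. Time Complexity Analysis

We work in exact arithmetic and charge cubic cost for a dense SVD or symmetric eigendecomposition. We treat the monotone scalar equation in the normalization as solved along with the eigenproblem. We may assume $r\le n$, since otherwise $r^2k>N$ for $k\ge1$ and nothing needs to be discarded.

- Padding only adds $\eta^2\delta_{ij}I$ to $A_i^TA_j$, so it is done implicitly. One step of Lemma 3.1 costs $O(rn^3)$.
- There are $\ell+1$ levels, each with $O(r\log n\,\log(n/\eta))$ steps.
- Lemma 3.3 costs $O(r^2n^3)$ per level. Choosing the staircases costs less.
- As in [11], the entries of $P^TKQ$ are assembled from the transformed factors in $O(rn^3+rm^2)$ operations. Its SVD costs $O(m^3)$.

The total is

$$O\big(r^2n^3\log^2n\,\log(n/\eta)+rm^2+m^3\big).\tag{3.1}$$

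The output $\widehat K_k$ occupies $O(n^2+mk)$ numbers and is applied to a vector in $O(n^3+mk)$ operations.

### 3.2. Approximation Quality

In the next two lemmas both families are regular. Define

$$w(t)=\sum_{\mathbf l:\ \tau_{\mathbf l}>t}2^{l_1+l_2},\qquad\text{so that}\quad|\Lambda(t)|\le64\,w(t).$$

We first bound the discarded part.

**Lemma 3.4.** *If $Q$ corresponds to $\Lambda(t)$, then $\|K(I-QQ^T)\|\le2\sqrt\gamma\,t$.*

*Proof.* By (2.2), $K^TK\preceq\tau_{\mathbf p}^2\,S_{p_1}\otimes S'_{p_2}$. Hence $K$ has norm at most $2\tau_{\mathbf p}$ on $\mathcal E_{p_1}^\perp\otimes(\mathcal E'_{p_2})^\perp$.

The complement of the range of $Q$ is the orthogonal sum of the strips $\mathcal D_l\otimes(\mathcal E'_{b(l)})^\perp$, where $b(l)$ is the least index with $(l,b(l))\notin\Gamma(t)$. For a nonzero strip, some $\mathbf p\le(l,b(l))$ has $\tau_{\mathbf p}\le t$. So $K$ has norm at most $2t$ on every strip.

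By Lemma 3.3, $K^TK$ maps $\mathcal D_l\otimes\mathbb R^n$ into $\mathcal E_{l+\gamma}\otimes\mathbb R^n$. Strips whose indices differ by at least $\gamma$ therefore have orthogonal images. Thus $K$ has norm at most $2t$ on the sum of the strips in each residue class modulo $\gamma$. Cauchy–Schwarz over the $\gamma$ classes completes the proof. ∎

The central step is a converse: many large values of $\tau_{\mathbf l}$ force many large singular values.

**Lemma 3.5.** *For $t>0$ and every integer $k\ge0$,*

$$w(t)\le16r^2\big(36k+18\rho_k^2/t^2\big).$$

*If also $t\ge12r\sigma_{k+1}$, then $w(t)\le2^{10}r^2k$.*

*Proof.* Consider only pairs with $\tau_{\mathbf l}>t$. Put $\mu_{\mathbf l}=\mu_{l_1}\mu_{l_2}$ and $\omega=\sum\mu_{\mathbf l}=w(t)/(16r^2)$. Let $Z_{\mathbf l}=K(W_{l_1}\otimes W'_{l_2})^{1/2}$. By (2.2) and Lemma 3.2,

$$\|Z_{\mathbf l}\|\le\tau_{\mathbf l},\qquad\|Z_{\mathbf l}\|_F^2=\operatorname{tr}\big(C_{\mathbf l}^TG_{l_1}C_{\mathbf l}G'_{l_2}\big)\ge\mu_{\mathbf l}\tau_{\mathbf l}^2.$$

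Set $\theta_{\mathbf l}=\mu_{\mathbf l}/\|Z_{\mathbf l}\|_F^2\le\tau_{\mathbf l}^{-2}$ and $J_{\mathbf l}=\theta_{\mathbf l}Z_{\mathbf l}Z_{\mathbf l}^T$. Then $J_{\mathbf l}\preceq I$ and $\operatorname{tr}J_{\mathbf l}=\mu_{\mathbf l}$.

Write $Z_{\mathbf l}=\sum_bX_b\otimes Y_b$, where

$$X_b=\sum_a(C_{\mathbf l})_{ab}\widetilde A_aW_{l_1}^{1/2},\qquad Y_b=\widetilde B_b(W'_{l_2})^{1/2}.$$

We have $\sum Y_b^TY_b\preceq I$ and

$$\operatorname{tr}\sum_b X_bX_b^T=\operatorname{tr}(C_{\mathbf l}^TG_{l_1}C_{\mathbf l})\le\|Z_{\mathbf l}\|_F^2/\mu_{l_2}.$$

By (2.3) and its symmetric form, there are positive semidefinite $\Omega_{\mathbf l}$ and $\Omega'_{\mathbf l}$ with

$$J_{\mathbf l}\preceq\Omega_{\mathbf l}\otimes I,\quad\operatorname{tr}\Omega_{\mathbf l}\le\mu_{l_1},\qquad J_{\mathbf l}\preceq I\otimes\Omega'_{\mathbf l},\quad\operatorname{tr}\Omega'_{\mathbf l}\le\mu_{l_2}.\tag{3.2}$$

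These bounds limit the overlap between scales:

$$\operatorname{tr}(J_{\mathbf l}J_{\mathbf p})\le\min(\mu_{l_1},\mu_{p_1})\min(\mu_{l_2},\mu_{p_2})=\sqrt{\mu_{\mathbf l}\mu_{\mathbf p}}\;2^{-\|\mathbf l-\mathbf p\|_1/2}.\tag{3.3}$$

Indeed, if $\mathbf l\le\mathbf p$, use $J_{\mathbf p}\preceq I$. If $l_1\le p_1$ and $p_2\le l_2$, use (3.2) to bound the trace by $\operatorname{tr}\Omega_{\mathbf l}\operatorname{tr}\Omega'_{\mathbf p}$. The other cases are symmetric.

Let $J=\sum J_{\mathbf l}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, summing (3.3) with $2\sqrt{\mu_{\mathbf l}\mu_{\mathbf p}}\le\mu_{\mathbf l}+\mu_{\mathbf p}$ gives $\|J\|_F^2\le36\omega$. Moreover, $\operatorname{tr}J=\omega$ and $J=KMK^T$, where

$$M=\sum_{\mathbf l}\theta_{\mathbf l}\,W_{l_1}\otimes W'_{l_2},\qquad\|M\|\le9/t^2,\qquad\operatorname{tr}M\le36r^2\omega/t^2.$$

Now (2.4) yields

$$\omega\le6\sqrt{k\omega}+t^{-2}\min\{36r^2\sigma_{k+1}^2\,\omega,\ 9\rho_k^2\}.$$

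The first claim follows from $6\sqrt{k\omega}\le\omega/2+18k$. If $t\ge12r\sigma_{k+1}$, then $\frac34\omega\le6\sqrt{k\omega}$, so $\omega\le64k$. ∎

**Theorem 3.6.** *Let $A_1,\dots,A_r,B_1,\dots,B_r$ be arbitrary real $n\times n$ matrices. There are orthogonal $U_A,V_A$ depending only on the $A_i$, and orthogonal $U_B,V_B$ depending only on the $B_j$, with the following property.*

*For every $K$ of the form (2.1) and every $m\ge1$, there are staircases with at most $m$ elements each such that, for all integers $k\ge0$ with $2^{16}r^2k\le m$,*

$$\delta\le2r\sqrt\gamma\,\min\Big\{12\sigma_{k+1},\ \frac{256\rho_k}{\sqrt m}\Big\}.\tag{3.4}$$

*Consequently,*

$$\|K-\widehat K_k\|\le(1+34r\sqrt\gamma)\,\sigma_{k+1},\qquad\|K-\widehat K_k\|_F^2\le\Big(1+\frac{2^{19}\gamma r^2k}m\Big)\rho_k^2.$$

*For factors of norm at most one, the algorithm has cost (3.1) and attains (3.4) with $\sigma_{k+1}+\xi$ and $\rho_k+n\xi$ in place of $\sigma_{k+1}$ and $\rho_k$.*

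*Proof.* Suppose first that the families are regular, and let $t>0$. If $t\ge12r\sigma_{k+1}$, Lemma 3.5 gives $|\Lambda(t)|\le2^{16}r^2k\le m$. If $t\ge256r\rho_k/\sqrt m$, it gives $|\Lambda(t)|\le(36+18)m/64\le m$. The threshold chosen in step 4 is therefore at most the smaller of these two values, and Lemma 3.4 bounds the discarded part.

Apply this to the padded forms of $K$ and $K^T$. By (2.5), we obtain the statement about the algorithm.

For the exact statement, choose a sequence $\eta\to0$ along which $(U_A,V_A)$ converges. Independently, choose one for $(U_B,V_B)$. Given $K$ and $m$, pass to a subsequence on which the staircases are constant. The limit gives (3.4), and Lemma 2.1 gives the rest. ∎

The same lemmas estimate the entire spectrum from the $(\ell+1)^2$ numbers $\tau_{\mathbf l}$.

**Corollary 3.7.** *Let both families be regular. List the numbers $\tau_{\mathbf l}$, each repeated $2^{l_1+l_2}$ times, as $\tau_1^*\ge\tau_2^*\ge\cdots$, continued by zeros. For all $k\ge0$,*

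$$\sigma_{64k+1}\le2\sqrt\gamma\,\tau_{k+1}^*,\qquad\tau_{2^{10}r^2k+1}^*\le12r\,\sigma_{k+1}.$$

*Proof.* For $t=\tau_{k+1}^*$ we have $|\Lambda(t)|\le64k$, so Lemma 3.4 gives the first inequality. The second restates Lemma 3.5. ∎

For inverse problems, the required size is set by the sum of the Tikhonov filter factors,

$$\nu_\alpha=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\alpha^2}.$$

**Corollary 3.8.** *Let $\alpha>0$ and $0<\epsilon\le1$, and take $m\ge2^{20}\gamma r^2\nu_\alpha/\epsilon^2$ in Theorem 3.6. Then $\|K-\widehat K\|\le\epsilon\alpha$, and the eigenvalues of*

$$(\widehat K^T\widehat K+\alpha^2I)^{-1}(K^TK+\alpha^2I)$$

*lie in $[(1+\epsilon)^{-2},(1+\epsilon)^2]$. For any data $\mathbf d$, the Tikhonov solutions $\mathbf x_\alpha$ for $K$ and $\widehat{\mathbf x}_\alpha$ for $\widehat K$ satisfy*

$$\|\mathbf x_\alpha-\widehat{\mathbf x}_\alpha\|\le\epsilon\big(\|\mathbf x_\alpha\|^2+\alpha^{-2}\|\mathbf d-K\mathbf x_\alpha\|^2\big)^{1/2}.$$

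*Proof.* Let $k$ count the singular values above $\alpha$. Then $k\le2\nu_\alpha$ and $\rho_k^2\le2\alpha^2\nu_\alpha$, so (3.4) gives $\sqrt2\,\delta\le\epsilon\alpha$. By the triangle inequality, each of the norms $(\|Kx\|^2+\alpha^2\|x\|^2)^{1/2}$ and $(\|\widehat Kx\|^2+\alpha^2\|x\|^2)^{1/2}$ is at most $1+\epsilon$ times the other. This gives the eigenvalue bounds.

Finally,

$$\begin{bmatrix}\alpha I&K\\K^T&-\alpha I\end{bmatrix}\begin{bmatrix}(\mathbf d-K\mathbf x_\alpha)/\alpha\\ \mathbf x_\alpha\end{bmatrix}=\begin{bmatrix}\mathbf d\\0\end{bmatrix}.$$

The corresponding matrix for $\widehat K$ differs from this one by at most $\epsilon\alpha$ in norm, and its inverse has norm at most $1/\alpha$. Subtracting the two systems proves the last bound. ∎

### 3.3. Bases Adapted to the Matrix

If the bases may depend on $K$ and $k$, the spectral factor can be reduced to its optimal order.

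**Theorem 3.9.** *For every $K$ of the form (1.1) and every $k\ge0$, there are orthogonal $U_A,U_B,V_A,V_B$ and staircases with at most $m=2^{16}r^5k$ elements each such that*

$$\delta\le12\sqrt{2r}\,\sigma_{k+1},\qquad\|K-\widehat K_k\|\le(1+24\sqrt r)\,\sigma_{k+1}.$$

*For factors of norm at most one, these bounds are attained at cost (3.1) with $\sigma_{k+1}+\xi$ in place of $\sigma_{k+1}$.*

*Proof.* We construct $Q$ in three steps. The construction of $P$ is symmetric.

*Counting.* Pad only the $A_i$, and apply Lemma 3.2. At level $l$, write $K^\eta=\sum_a\widetilde A_a\otimes\check B_a$, where $\check B_a=\sum_i(L_l^{-T})_{ai}B_i$. Put $T_l=\sum_a\check B_a^T\check B_a$. For $t>0$, let $\mathcal F_l$ be the span of the eigenvectors of $T_l$ with eigenvalue greater than $t^2$, and let $f_l=\dim\mathcal F_l$. We claim that

$$w:=\sum_l2^lf_l\le128r^2k\qquad\text{if }t\ge\sqrt{12r}\,(\sigma_{k+1}+\xi).\tag{3.5}$$

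Let $Y_l$ be the inverse of $T_l$ on $\mathcal F_l$ and zero on its complement. Set $J_l=K^\eta(W_l\otimes Y_l)(K^\eta)^T$. Since $G_l\succeq\mu_lI$ and $\operatorname{tr}(T_lY_l)=f_l$, we have $\operatorname{tr}J_l\ge\mu_lf_l$. Both $W_l^{1/2}S_lW_l^{1/2}$ and $Y_l^{1/2}T_lY_l^{1/2}$ have norm at most one, so (2.3) gives

$$J_l\preceq\Omega_l\otimes I,\quad\operatorname{tr}\Omega_l=2^{l-1},\qquad J_l\preceq I\otimes\Omega_l',\quad\operatorname{tr}\Omega'_l=f_l.$$

Hence $\operatorname{tr}(J_lJ_p)\le2^{l-1}f_p$. Using this for $l\le p$, we get $\|\sum J_l\|_F^2\le2w$. Also $\operatorname{tr}\sum W_l\otimes Y_l\le3w/(2t^2)$. Now (2.4) gives

$$\frac w{4r}\le\sqrt{2kw}+\frac w{8r},$$

which proves (3.5).

Repeat this construction for $K^T$, marking its objects with a circle. Take the least $t\ge0$ for which both $w$ and $w^\circ$ are at most $128r^2k$. Then $t\le\sqrt{12r}\,(\sigma_{k+1}+\xi)$.

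*One level.* From here on all factors are unpadded. Define

$$\mathcal X_l=\mathcal H_l+\sum_iA_i^T\mathcal H_l^\circ,\qquad\mathcal Y_l=\mathcal F_l+\sum_iB_i^T\mathcal F_l^\circ.$$

Then $\mathcal X_0=\{0\}$, $\dim\mathcal X_l\le4r2^l$ and $\sum2^l\dim\mathcal Y_l\le256r^3k$. We show that $K$ has norm at most $2\sqrt2\,t$ on $\mathcal X_l^\perp\otimes\mathcal Y_l^\perp$.

Multiplying $L_l$ on the left by an orthogonal matrix changes neither $S_l$ nor $T_l$, and likewise for $L_l^\circ$. Using the SVD of $L_l^\circ L_l^{-1}$, we may therefore assume $L_l^\circ=\operatorname{diag}(s_a)L_l$ with $s_a>0$.

Let $X_a$ be the restriction of $\widetilde A_a$ to $\mathcal X_l^\perp$, and $Z_a$ the restriction of $\check B_a$ to $\mathcal Y_l^\perp$. Their ranges are orthogonal to $\mathcal H_l^\circ$ and $\mathcal F_l^\circ$, respectively. Removing the padding only decreases $S_l$ and $S_l^\circ$, so

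$$\Big\|\sum X_a^TX_a\Big\|\le2,\qquad\Big\|\sum s_a^2X_aX_a^T\Big\|\le2,$$

$$\Big\|\sum Z_a^TZ_a\Big\|\le t^2,\qquad\Big\|\sum s_a^{-2}Z_aZ_a^T\Big\|\le t^2.$$

Split $\sum X_a\otimes Z_a$ into the terms with $s_a\ge1$ and those with $s_a<1$. For the first part, use (2.3) with the second and third bounds. For the other part, use its symmetric form with the first and fourth. Each part has norm at most $\sqrt2\,t$.

*The staircase.* Apply Lemma 3.3 to the $\mathcal X_l$ with $a=4r$. Put $b=\lceil\gamma/2\rceil$, so that $2^b\le6r$. For the multiples $l$ of $b$ in $\{0,\dots,\ell\}$, let $\mathcal G_l$ be the orthogonal complement of $\mathcal E_l$ in $\mathcal E_{l+b}$, and let $\overline{\mathcal Y}_l=\sum_{p\ge l}\mathcal Y_p$.

In orthonormal bases adapted to the chains $\mathcal E_l$ and $\overline{\mathcal Y}_l$, the space $\bigoplus\mathcal G_l\otimes\overline{\mathcal Y}_l$ is spanned by a staircase. Its dimension is at most

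$$96r^2\sum_l2^l\sum_{p\ge l}\dim\mathcal Y_p\le192r^2\cdot256r^3k\le2^{16}r^5k.$$

On each complementary strip $\mathcal G_l\otimes\overline{\mathcal Y}_l^\perp$, the norm of $K$ is at most $2\sqrt2\,t$. Since $A_i^TA_j\mathcal E_{l+b}\subseteq\mathcal E_{l+3b}$, strips at least three positions apart have orthogonal images. As in Lemma 3.4,

$$\|K(I-QQ^T)\|\le\sqrt{24}\,t\le12\sqrt{2r}\,(\sigma_{k+1}+\xi).$$

The work beyond Lemma 3.2 is $O(r^2n^3)$ per level. Lemma 2.1 and compactness as $\eta\to0$ finish the proof. ∎

### 3.4. More Than Two Factors

Three-dimensional imaging leads to products of three factors. Staircases in $\{1,\dots,n\}^d$ are defined as before.

**Theorem 3.10.** *Given $d\ge2$ families of $r$ real $n\times n$ matrices, there are orthogonal $V_1,\dots,V_d$, each depending on one family, with the following property. For every*

$$K=\sum c_{i_1\cdots i_d}\,A^{(1)}_{i_1}\otimes\cdots\otimes A^{(d)}_{i_d}$$

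*and every $k\ge0$, some staircase of at most $2(192r)^dk$ columns $Q$ of $V_1\otimes\cdots\otimes V_d$ satisfies*

$$\|K(I-QQ^T)\|\le2(12r)^{d/2}\gamma^{(d-1)/2}\,\sigma_{k+1}.$$

*Proof.* Apply steps 1 and 2 to each family. Let $\tau_{\mathbf l}$ be the Frobenius norm of the coefficient tensor at levels $\mathbf l=(l_1,\dots,l_d)$. In Lemma 3.4, index the strips by their first $d-1$ levels. Each strip has norm at most $2^{d/2}t$, and there are $\gamma^{d-1}$ residue classes.

In Lemma 3.5, group any subset of the factors as the first factor and the rest as the second. The proof of (3.2) then bounds $J_{\mathbf l}$ by a matrix acting on that subset, with trace at most the product of the corresponding $\mu_{l_j}$. Use the subset $\{j:l_j\le p_j\}$ for $J_{\mathbf l}$ and its complement for $J_{\mathbf p}$. This gives (3.3) with $d$ factors.

Hence $\|J\|_F^2\le6^d\omega$ and $\operatorname{tr}M\le(6r)^d\omega/t^2$. For $t\ge2(6r)^{d/2}\sigma_{k+1}$, inequality (2.4) gives $\omega\le2\cdot6^dk$. The staircase has at most $(32r)^d\omega$ elements. Remove the padding as in Theorem 3.6. ∎

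## 4. Limits of the Approximation

We first show that the leading Kronecker term does not give a reliable basis. For $n\ge3$, let $E=e_ne_n^T$, $D=I-E$ and

$$K=D\otimes D+(n-2)\,E\otimes E.$$

The nearest Kronecker product in the Frobenius norm is $D\otimes D$. For every $m\le(n-1)^2$, the vectors selected in [11] lie in its range and miss $e_n\otimes e_n$. The error is therefore at least $n-2$, although $\sigma_2=1$.

The next three results apply to every choice of bases. The first shows that the count $r^2k$ cannot be improved for staircases.

**Proposition 4.1.** *If $n\ge rk$, there is a matrix (1.1) of rank $k$ for which every staircase with $K=KQQ^T$ has at least $kr(r+1)/2$ elements. Thus this many elements are needed for any bound by a multiple of $\sigma_{k+1}$.*

*Proof.* Take $A_i=\sum_{j=1}^ke_je_{(i-1)k+j}^T$ and $B_i=e_1e_i^T$. The row space of $K$ is spanned by

$$y_j=\sum_{i=1}^re_{(i-1)k+j}\otimes e_i,\qquad1\le j\le k.$$

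A staircase spans $\bigoplus_b\mathcal V_b\otimes v_b$, where the $v_b$ are the columns of $V_B$ and $\mathcal V_1\supseteq\mathcal V_2\supseteq\cdots$. If this space contains every $y_j$, then $\mathcal V_b$ contains $(I\otimes v^T)y_j$ for all $j$ and all $v\perp v_1,\dots,v_{b-1}$. The first $r$ coordinates of such vectors $v$ fill a space of dimension at least $r-b+1$. So $\dim\mathcal V_b\ge k(r-b+1)$, and we sum over $b$. ∎

The factor $\sqrt r$ is unavoidable even for arbitrary, nonorthogonal product vectors. We use the following form, due to Pisier [19, (4.6)], of a theorem of Hastings [14]. There is an absolute constant $c_0$ such that, for all $s$ and $n_0$, there are unitary matrices $U_1,\dots,U_s$ of order $n_0$ for which $\Psi=\sum U_j\otimes\overline U_j$ has norm at most $c_0\sqrt s$ on the orthogonal complement of $\operatorname{vec}(I)$.

**Proposition 4.2.** *For all even $r$ and $n$, there is a nonzero matrix (1.1) such that every matrix $F$ whose row space lies in the span of $n/2$ product vectors satisfies*

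$$\|K-F\|\ge\frac{\sqrt r}{2c_0}\,\sigma_3.$$

*Proof.* Let $r=2s$ and $n=2n_0$. Write $O(U)$ for the real orthogonal form of a unitary matrix $U$. A fixed unitary similarity takes it to $U\oplus\overline U$. Set

$$K=\frac12\sum_{j=1}^s\big[O(U_j)\otimes O(U_j)+O(\mathrm iU_j)\otimes O(\mathrm iU_j)\big].$$

This matrix is unitarily similar to $0\oplus\Psi\oplus\overline\Psi\oplus0$, so $\sigma_3\le c_0\sqrt s$. Also $K^T\operatorname{vec}(I)=s\operatorname{vec}(I)$.

Let the product vectors be $u_j\otimes v_j$, and let $\Pi$ project onto the orthogonal complement of the $u_j$. Then $z=\operatorname{vec}(\Pi)$ is orthogonal to all of them, so $Fz=0$. Pairing $Kz$ with $\operatorname{vec}(I)$ gives

$$\frac{\|Kz\|}{\|z\|}\ge s\sqrt{\frac{\operatorname{tr}\Pi}n}\ge\frac s{\sqrt2}\ge\frac{\sqrt r}{2c_0}\,\sigma_3.\qquad∎$$

Finally, suppose the bases must be fixed before the coefficients in (2.1), as in Theorem 3.6. Then a factor of order $r$ is necessary for any staircase size that is polynomial in $r$ and linear in $k$. We use DeVore's polynomial vectors [4].

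**Proposition 4.3.** *Let $d\ge1$, let $q>d$ be prime, and put $r=q^2$, $n=q^{d+1}$ and $k=2n-1$. There is a family $A_i=B_i$ such that, for any orthogonal $V_A$ and $V_B$, some matrix (2.1) satisfies*

$$\|K(I-QQ^T)\|\ge\frac r{2d^2}\,\sigma_{k+1}$$

*for every staircase with at most $r^{(d+1)/2}k/8$ elements.*

*Proof.* For each of the $n$ polynomials $f$ of degree at most $d$ over $\mathbb F_q$, let $z_f\in\mathbb R^r$ be the normalized indicator of its graph. Distinct polynomials satisfy $0\le z_f^Tz_g\le d/q$. Define the family by $A(x)=\sum x_iA_i=\operatorname{diag}_f(x^Tz_f)$.

Let $\Pi$ and $\Pi'$ project onto the last $\lceil n/2\rceil$ columns of $V_A$ and $V_B$. Choose $f$ and $g$ with $\|\Pi e_f\|^2\ge1/2$ and $\|\Pi'e_g\|^2\ge1/2$, and take $K=A(z_f)\otimes A(z_g)$. At most $2n-1$ diagonal entries of $K$ exceed $d^2/r$, so $\sigma_{k+1}\le d^2/r$.

The staircase has fewer than $n^2/4$ elements, so its span is orthogonal to the range of $\Pi\otimes\Pi'$. Since $K^T(e_f\otimes e_g)=e_f\otimes e_g$, we obtain $\|K(I-QQ^T)\|\ge\|K(\Pi\otimes\Pi')\|\ge1/2$. ∎

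## 5. Related Work

### 5.1. Kronecker Decompositions

Van Loan and Pitsianis [20] showed how to compute the decomposition (1.1). Kamm and Nagy [15] approximated the SVD of a blurring matrix using the singular vectors of its first term. The closest work to ours is [11]. The compression onto selected product vectors, its implicit storage and the assembly of the small matrix are all taken from that paper. Our contribution is the choice of bases and index sets, with the upper and lower bounds.

Later work treats low-precision Kronecker SVD preconditioners [3], preconditioners for multiterm matrix equations [21], Kronecker approximation in the spectral norm [6], and bounds on the Kronecker rank [9]. We know of no earlier guarantee for compressing a general Kronecker sum onto product vectors with both error factor and oversampling independent of $n$.

### 5.2. Krylov and Randomized Methods

Randomized subspace iteration [13] and block Krylov iteration [17] achieve spectral error $(1+\epsilon)\sigma_{k+1}$. They store $\Omega(kn^2)$ numbers, and their usual orthogonalization costs $\Omega(k^2n^2)$. For fixed $r$ and $k$ of order $n$, this is order $n^4$, whereas (3.1) is order $n^3$ up to logarithms. Proposition 4.2 shows that, for large $r$, their spectral accuracy cannot be matched by a number of product vectors independent of $n$.

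Diao et al. [5] give a randomized Frobenius guarantee for a single Kronecker product. Tensor sketches such as those of [1] can be applied to (1.1) term by term, which gives another route to implicit Frobenius approximations. They do not yield our spectral bounds or a representation in orthogonal Kronecker bases. The quantity $\nu_\alpha$ also governs the size of randomized Tikhonov preconditioners [16].

### 5.3. Scaling and Factorization

Lemma 3.1 is modeled on Forster's isotropic position [8] and on operator scaling [10, 12], including the use of a determinant potential. Here the potential acts essentially only on the upper part of the spectrum. Inequality (2.3) and the splitting into row and column parts in Theorem 3.9 are standard devices of operator space theory [18]. Dyadic staircases are familiar from hyperbolic cross approximation [7].

## 6. Concluding Remarks

The dominant part of any sum of $r$ Kronecker products is carried, up to a factor depending only on $r$, by $O(r^2k)$ vectors of a Kronecker product basis. For fixed $r$ and $k$-proportional budgets, such a basis can be computed at the cost of the method of [11], up to logarithms.

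Our constants have not been optimized. The a priori bound gives an actual compression only when $n^2>2^{16}r^2k$, although the computable bound of Lemma 3.4 holds for every budget. We have not carried out numerical experiments or a rounding error analysis. Two theoretical questions remain open: whether the factor $\sqrt{\log 2r}$ in Theorem 3.6 can be removed, and whether $O(r^2k)$ vectors and the factor $O(\sqrt r)$ can be achieved together.
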